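\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{Optimal appointment schedules with strategic\\ walk-in customers at high load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single server handles scheduled customers, who have non-preemptive priority, and a Poisson number of walk-in customers, who time their arrivals to minimise their expected wait. We ask which schedule minimises the equilibrium cost of waiting and idleness. Service times are i.i.d.\ with a regular light-tailed density, such as the exponential. We prove that there is a threshold $\rho_0<1$ such that, for long sessions at every fixed load in $(\rho_0,1)$, an explicit schedule is optimal up to an additive constant that does not grow with the session. It books all appointments in one block and leaves the rest of the day free. Up to the same constant, it matches a planner who can also dictate the walk-in arrival distribution. Every schedule with this property separates the two types of customers, and evenly spaced schedules incur an extra cost proportional to the session length. We compute their exact relative loss in heavy traffic. With a batch added at closing time, the block schedule is also asymptotically optimal at and above full load, provided that the walk-in load alone stays below one.
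\end{abstract}

\section{Introduction}

A clinic that publishes its appointment schedule also tells its walk-in patients when to come. They avoid the periods in which booked patients will overtake them, and they crowd into the remaining ones. The schedule therefore controls both arrival streams, one directly and one through incentives.

Karunarathne, Koopmans and Wang~\cite{KKW} introduced a queueing model of this situation and showed how to compute the equilibrium response to a given schedule. They then asked which schedule is best, and what is lost by spacing appointments evenly or by assuming that walk-in customers arrive uniformly. They studied these questions by numerical search, which took 30 to 40 hours per run for six appointments and did not certify a global optimum.

In this paper we solve the design problem for long sessions at high load. We allow any service-time distribution with a regular light-tailed density (Assumption~\ref{ass}), which includes the exponential case of~\cite{KKW}. There is a threshold $\rho_0<1$, depending only on this distribution, such that the following statements hold as the session length $T$ grows, with a fixed customer mix and a fixed load $\rho\in(\rho_0,1)$.
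\begin{itemize}
\item One explicit block of appointments, followed by unbooked walk-in hours, is optimal up to an error that is \emph{bounded in $T$}. The optimal cost itself is of order $T$. The bound holds even against a planner who chooses the walk-in arrival distribution as well.
\item Separation is necessary. Under any schedule with bounded error, the day consists of boundedly many periods, each used by one type of customer, with a bounded expected number of exceptions.
\item Evenly spaced appointments lose an amount of order $T$. So does \emph{every} schedule if walk-in customers arrive uniformly. The provider is thus strictly better off with strategic walk-in customers than with naive ones.
\end{itemize}
We also treat loads of one and above, when the walk-in load alone is below one, and we find the exact relative loss of even spacing in heavy traffic. We do not obtain a numerical value for $\rho_0$.

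The reason for separation can be seen from a diffusion approximation. If a unit of idle time has price $p$, then a stream whose work has variance $s^2$ per customer costs about $s\sqrt{2p}$ per customer. Interleaving two streams averages their variances. Separating them averages their standard deviations, which is cheaper. Priority then makes the separation self-enforcing, because a walk-in customer who enters the block has to wait for a busy period to end. Two difficulties stand between this observation and a proof.
\begin{itemize}
\item At a fixed load, the diffusion approximation makes an error for each customer, and so an error of order $T$ in total. We need a lower bound that is exact for both pure streams and valid for every way of mixing them.
\item The queue is transient, and the equilibrium has no closed form.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} defines the model and states the main theorems. Section~\ref{sec:nash} bounds the equilibrium cost of the block schedule, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:compare} compares scheduling policies, and Section~\ref{sec:conc} concludes.

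\section{Related literature}\label{sec:lit}

\subsection{Appointment schedules with and without walk-in customers}

Opening a session with several customers and spacing the others evenly goes back to Welch and Bailey~\cite{WB}. Without walk-in customers, Zhou, Ding, Huh and Wan~\cite{ZDHW} proved that constant spacing is asymptotically optimal. Armony, Atar and Honnappa~\cite{AAH} solved an overloaded fixed-horizon problem on the fluid scale and, for large horizons, on the diffusion scale. Our closing batch is taken from their solution. Lipscomb, Liu and Kulkarni~\cite{LLK} extended the fluid analysis to unpunctual customers. For Poisson arrivals alone, Rolski~\cite{Rolski} showed that a constant intensity minimises the mean workload. These results identify the best arrangement of each stream by itself, but not how two streams should share a day.

Wang, Liu and Wan~\cite{WLW} optimise appointments against a walk-in process that does not react to the schedule. The arrangement of customers with different variabilities is studied in appointment sequencing. There, de Kemp, Mandjes and Olver~\cite{KMO} proved that ordering by variance is asymptotically optimal when slots have their mean length. For optimised slots they obtained constant-factor guarantees under distributional assumptions, using Charnetski's rule of slack proportional to the standard deviation. Our allocation of slack agrees with that rule to first order in heavy traffic.

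\subsection{Strategic choice of arrival times}

The arrival-time game is due to Glazer and Hassin~\cite{GH}. Hassin and Kleiner~\cite{HK} compared its equilibrium with the socially optimal arrival distribution, and Haviv and Ravner~\cite{HR} survey the area. In the model of Liu, van Jaarsveld, Wang and Xiao~\cite{LJWX}, patients choose between booking and walking in, which is a different decision from the one studied here. Scheduled customers were added to the arrival-time game in~\cite{KKW}, the closest work to ours. Our Lemma~\ref{lem:eq}(c) adapts the comparison argument of their Proposition~1. We know of no earlier optimality theorem for schedules in this model.

Our lower bound uses potentials defined on workload distributions. Their weights are remaining busy-period lengths, which also appear as dual variables in the work of Mak, Rong and Zhang~\cite{MRZ}. In heavy traffic the rescaled potentials reduce to the mean plus the cumulative residual entropy of Rao, Chen, Vemuri and Wang~\cite{RCVW}. Charging a fixed cost for each boundary between two phases is a standard idea in statistical mechanics.

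\section{Model and preliminaries}\label{sec:model}

We use the model of~\cite{KKW} without early arrivals. The system starts empty and admits customers during $[0,T]$, and everyone admitted is served. A schedule consists of times $0\le t_1\le\dots\le t_M\le T$. The number of walk-in customers is Poisson with mean $\lambda>0$. They draw their arrival times independently from a distribution $F$, and so form a Poisson process with intensity measure $\Lambda=\lambda F$. Scheduled customers have non-preemptive priority. Each type is served in order of arrival, and ties between walk-in customers are broken at random. Service times are independent copies of a variable $S$.

\begin{assumption}\label{ass}
$\E S=1$. The variable $S$ has a density $f$ of bounded variation on $\mathbb R$, with $\int e^{\eta x}\,|df|(x)<\infty$ for some $\eta>0$. Its mean residual life is bounded: $r:=\sup_{x\ge0}\E[S-x\mid S>x]<\infty$.
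\end{assumption}

This is assumed throughout. It covers exponential, phase-type, uniform and truncated lognormal distributions. We write $n=M+\lambda$ and $\rho=n/T$. Scheduled customers are called type $a$ and walk-in customers type $b$. The variances of their work, per expected customer, are
\[
\sigma_a^2=\Var S,\qquad \sigma_b^2=1+\Var S .
\]
Unless stated otherwise, $c$, $C$ and $p_0$ are positive constants that depend only on the law of $S$. They may change from line to line.

A \emph{plan} is a schedule together with any measure $\Lambda$ of mass $\lambda$ on $[0,T]$. Let $E_w(t)$ be the expected wait of a walk-in customer who arrives at time $t$.

\begin{definition}
A plan is an \emph{equilibrium} if there is a number $E_w$ such that $E_w(t)\ge E_w$ for all $t\in[0,T]$, with equality for $\Lambda$-almost every $t$.
\end{definition}

Let $\W$ be the expected total wait of all customers, and $I$ the expected idle time in $[0,T]$. The cost of a plan is
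\[
\Phi=\W+\kappa I,\qquad \kappa\ge0\text{ fixed}.
\]
This is the objective of~\cite{KKW} divided by $1-\gamma$, where $\gamma<1$ is their weight on idle time and $\kappa=\gamma/(1-\gamma)$. The provider seeks $\Phi^{\rm eq}$, the infimum of $\Phi$ over equilibria. The infimum over all plans is denoted by $\Phi^{\rm opt}$, so $\Phi^{\rm opt}\le\Phi^{\rm eq}$.

Let $V(t)$ be the right-continuous workload. Conservation of work gives
\begin{equation}\label{eq:balance}
I=T-n+\E V(T).
\end{equation}
If service times are drawn in the order in which services begin, then the starting epochs do not depend on priorities. Hence $\W$ \emph{may be computed as if all customers were served first-come, first-served} (FCFS).

\medskip
{\bf The two pure streams.} For $\theta>0$, let $\xi_a=S-(1+\theta)$ and $\xi_b=S-(1+\theta)\mathbf e$, where $\mathbf e$ is an independent standard exponential variable. Let $W_j$ be the all-time maximum of a random walk that starts at $0$ and has steps distributed as $\xi_j$. Thus $W_a$ and $W_b$ are the stationary waits in the D/G/1 and M/G/1 queues with slack $\theta$ per customer. By the Spitzer and Pollaczek--Khinchine formulas~\cite{Asm}, their means are
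\[
w_a(\theta)=\sum_{i\ge1}\frac1i\,\E\bigl(S_1+\dots+S_i-i(1+\theta)\bigr)^+,\qquad w_b(\theta)=\frac{\sigma_b^2}{2\theta}.
\]
For a price $p>0$, put $e_j(p)=\min_{\theta>0}\{w_j(\theta)+p\theta\}$. The minimisers $\theta_j=\theta_j(p)$ are determined by
\begin{equation}\label{eq:theta}
\sum_{i\ge1}\PP\bigl(S_1+\dots+S_i>i(1+\theta_a)\bigr)=p,\qquad \theta_b=\frac{\sigma_b}{\sqrt{2p}} .
\end{equation}
They are continuous in $p$ and decrease to $0$. From now on $\xi_j$, $W_j$ and $w_j$ refer to the slack $\theta_j(p)$. Kingman's bound $w_a(\theta)\le\sigma_a^2/(2\theta)$, see~\cite{Kingman}, and the formula for $w_b$ give
\begin{equation}\label{eq:ebound}
e_j(p)\le\sigma_j\sqrt{2p}.
\end{equation}
The next lemma is classical. Appendix~\ref{app:ref} contains a proof.

\begin{lemma}\label{lem:ref}
For large $p$ and $j\in\{a,b\}$, there is $\alpha_j>0$ with $\E e^{\alpha_j\xi_j}=1$, and
\[
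(1-r\alpha_j)e^{-\alpha_jx}\le\PP(W_j>x)\le e^{-\alpha_jx},\qquad x\ge0.
\]
As $p\to\infty$, we have $\theta_j\sim\sigma_j/\sqrt{2p}$ and $w_j\sim1/\alpha_j\sim\sigma_j\sqrt{p/2}$.
\end{lemma}

{\bf The block schedule.} Put $q=\lceil\sqrt p\,\rceil$. For an integer $0\le k\le M$, the schedule $\mathcal B(p,k)$ is
\[
t_i=(i-q)^+(1+\theta_a)\quad\text{for }i\le M-k,\qquad t_i=T\quad\text{for }i>M-k .
\]
It opens with $q$ customers, continues at constant spacing, then leaves an unbooked period, and closes with $k$ customers. The formulation in~\cite{KKW} requires distinct appointment times. To meet this, the two batches can be spread over sufficiently short intervals, which changes only the constants in Section~\ref{sec:block}. Define
\[
\Psi(p)=Mw_a+\lambda w_b+\kappa(T-n).
\]

\begin{theorem}\label{thm:main}
There are constants $p_0$ and $C$, the latter depending also on $\kappa$, with the following properties.
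\begin{itemize}
\item[(i)] Let $n<T$, and let $p$ solve $M\theta_a(p)+\lambda\theta_b(p)=T-n$. If $p\ge p_0$ and $\lambda\ge3p$, then the cost $\Phi$ of every equilibrium under $\mathcal B(p,0)$ satisfies
\[
\Psi(p)-Cp^2\le\Phi^{\rm opt}\le\Phi\le\Psi(p)+Cp^{3/2}.
\]
\item[(ii)] Let $p$ solve $M\theta_a(p)+\lambda\theta_b(p)=T-n+p$, and put $k=\lceil p+3\sigma_b\sqrt p\log n\rceil$. If $p\ge\max\{p_0,(\log n)^2\}$ and $p+1\le k\le M$, then the cost $\Phi$ of every equilibrium under $\mathcal B(p,k)$ satisfies
\[
\Psi(p)+\tfrac12p^2-Cp^{3/2}\le\Phi^{\rm opt}\le\Phi\le\Psi(p)+\tfrac12p^2+Cp^{3/2}\log n .
\]
\end{itemize}
\end{theorem}

Each equation for $p$ has exactly one solution, by monotonicity. In part (i), $p$ stays bounded when $T\to\infty$ at a fixed load, and so does the error.

The lower bounds follow from a stronger statement, which charges a plan for mixing the two types. Cut $[0,T]$ into $J$ consecutive intervals and label each one $a$ or $b$. Intervals of length zero are allowed, and arrivals at a cut may be shared among the intervals that meet there. Let $R$ be the expected number of customers whose type differs from the label of their interval. The \emph{mixing index} $\chi_p$ of the plan is the infimum of $J+R/p$ over all such labelled partitions.

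\begin{theorem}\label{thm:lower}
If $p_0\le p\le n-1$, then every plan satisfies
\[
\W\ge Me_a(p)+\lambda e_b(p)-p(T-n)-\tfrac12p^2+(c\chi_p-C)\,p^{3/2}.
\]
\end{theorem}

Substituting $e_j=w_j+p\theta_j$ and using $I\ge T-n$ gives both lower bounds in Theorem~\ref{thm:main}.

\section{Nash equilibrium}\label{sec:nash}

\subsection{Arbitrary schedules}

Let $V^0(t)$ be the workload when the walk-in customers are removed. Let $A(s,t]$ be the scheduled work that arrives in $(s,t]$. If $\Lambda$ has no atom at $t$, a walk-in customer arriving at $t$ waits
\begin{equation}\label{eq:omega}
\omega(t)=\inf\{u\ge0:\ V(t)+A(t,t+u]\le u\}.
\end{equation}
This is non-decreasing in $V(t)$, which is independent of the later scheduled work.

\begin{lemma}\label{lem:eq}
Every schedule has an equilibrium, and every equilibrium has the following properties.
\begin{itemize}
\item[(a)] $\Lambda$ has no atom in $(0,T]$.
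\item[(b)] For $s\le t$, we have $\E[V(t)-V^0(t)]\le\E V(s)+\Lambda(s,t]$. Also, $\E[V(t)-V^0(t)]\le2E_w$.
\item[(c)] Let $\Lambda^\circ$ be an atomless measure of mass $\lambda$ on $[s_0,s_1]\subset(0,T]$, and let $E_w^\circ(t)$ be the expected wait under $\Lambda^\circ$ and the same schedule. Then $E_w\le\sup_{s_0\le t\le s_1}E_w^\circ(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Existence and (a) are proved in Appendix~\ref{app:exist} by standard arguments.

(b) The difference $V-V^0$ can increase only through the work brought by walk-in customers. This gives the first inequality. The second is trivial if $\Lambda[0,t]=0$. Otherwise, there are times $s\le t$ with $E_w(s)=E_w$ and $\Lambda(s,t]$ arbitrarily small. If $s>0$, then $\E V(s)\le E_w$ by~\eqref{eq:omega}. If $s=0$, then $\E V(0)\le2E_w$, since a customer arriving at time $0$ has on average at least half of $\E V(0)$ ahead of her.

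(c) The function $\Lambda^\circ[0,t]-\Lambda[0,t]$ is continuous on $(0,T]$, non-positive on $[0,s_0]$ and non-negative at $s_1$. Let $t^*$ maximise it on $[s_0,s_1]$. Then $\Lambda[s,t^*]\le\Lambda^\circ[s,t^*]$ for all $0\le s\le t^*$. Take one unit-rate compound Poisson process $\Pi$ with jumps distributed as $S$. Represent the walk-in work arriving in $[s,t^*]$ by $\Pi(\Lambda[s,t^*])$ in one system and by $\Pi(\Lambda^\circ[s,t^*])$ in the other. The workload at $t^*$ is the supremum over $s$ of the work arriving in $[s,t^*]$ minus $t^*-s$, so it is no larger under $\Lambda$. By~\eqref{eq:omega}, $E_w\le E_w(t^*)\le E^\circ_w(t^*)$.
\end{proof}

\subsection{The block schedule}\label{sec:block}

We now prove the upper bounds in Theorem~\ref{thm:main}, with $k=0$ in case (i). Write $d=1+\theta_a$, and let $\Sigma_i$ denote a random walk with steps $S-d$. We take $p_0$ as large as the argument requires.

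\paragraph{Step 1: The wait of walk-in customers.}
Put $s_0=(M-k)d+\sqrt p$. Since $t_i\le(i-1)d$ within the block, $V^0(s_0)$ is stochastically at most $(W_a-\sqrt p)^+$. By Lemma~\ref{lem:ref}, for large $p$ we have $\alpha_a\ge\alpha_b$ and $e^{-\alpha_a\sqrt p}\le1-r\alpha_b$. Therefore
\begin{equation}\label{eq:handover}
\PP(V^0(s_0)>x)\le e^{-\alpha_a(x+\sqrt p)}\le\PP(W_b>x),\qquad x\ge0 .
\end{equation}
Let $\Lambda^\circ$ have constant density $1/(1+\theta')$ on $[s_0,s_1]$, where $s_1=s_0+\lambda(1+\theta')$ and $0<\theta'\le\theta_b$. By~\eqref{eq:handover}, the workload on this interval is stochastically at most the stationary M/G/1 workload with slack $\theta'$.

In case (i), take $\theta'=\theta_b-\sqrt p/\lambda$, so that $s_1=T$. The condition $\lambda\ge3p$ gives $\theta'\ge\theta_b/2$. Since $w_b/\theta_b=p$, Lemma~\ref{lem:eq}(c) yields
\[
\lambda E_w\le\lambda w_b(\theta')\le\lambda w_b+2p^{3/2}.
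\]

In case (ii), take $\theta'=\theta_b$. Then $T-s_1=kd-p-\sqrt p\ge2\sigma_b\sqrt p\log n$. A customer arriving in $[s_0,s_1]$ is overtaken by the closing batch with probability at most $e^{-\alpha_b(T-s_1)}\le n^{-2}$. Hence $E_w\le w_b+k/n^2$. In both cases,
\begin{equation}\label{eq:Ew}
\lambda E_w\le\lambda w_b+2p^{3/2},\qquad E_w\le C\sqrt p .
\end{equation}

\paragraph{Step 2: Walk-in customers avoid the block.}
Let $\tau$ be the last appointment time in the block, and let $0\le t\le\tau-p$. We claim that $V^0>0$ throughout $[t,t+p]$ with probability at least $c$.

By Donsker's theorem, $\Sigma_{\lfloor pu\rfloor}/\sqrt p$ converges to $\sigma_a(B(u)-u/\sqrt2)$, where $B$ is a standard Brownian motion. If $t<p$, count the work from time $0$. The opening batch supplies $(1+o(1))\sqrt p$ in probability, and the limit process stays above $-1/2$ on $[0,2]$ with positive probability. If $t\ge p$, count only the work that arrives after $t-p$. It then suffices that $\Sigma_i>d$ for $p/2\le i\le3p$, and the limit process is positive on $[1/2,3]$ with positive probability. This proves the claim.

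While $V^0>0$, a scheduled customer is present in the actual system, so no walk-in customer can start service. Thus $E_w(t)\ge cp>E_w$ by~\eqref{eq:Ew}. It follows that $\Lambda$ has no mass up to time $\tau-p$.

\paragraph{Step 3: The wait of scheduled customers.}
Without walk-in customers, Lindley's recursion bounds the expected wait of the $i$th customer of the block by $w_a+\E(qd+\Sigma_{i-1})^+$. We have $\alpha_aqd\le C$, and a Taylor expansion gives $1-\E e^{\alpha_a\xi_a/2}\sim1/(4p)$. Hence
\[
\sum_{i\ge0}\E(qd+\Sigma_i)^+\le\frac2{\alpha_a}\,e^{\alpha_aqd/2}\sum_{i\ge0}\bigl(\E e^{\alpha_a\xi_a/2}\bigr)^i\le Cp^{3/2}.
\]
A scheduled customer waits at most for the work that she finds on arrival. By Step~2, at most $p+q+1$ customers of the block can find extra work due to walk-in customers. By Lemma~\ref{lem:eq}(b), this extra work has mean at most $2E_w$. The total expected wait in the block is therefore at most $Mw_a+Cp^{3/2}$.

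Finally, $\E V(T-)\le w_a+2E_w\le C\sqrt p$. The closing batch thus waits at most $k^2/2+Ck\sqrt p$ in total, and $I\le T-n+k+C\sqrt p$ by~\eqref{eq:balance}. Adding~\eqref{eq:Ew}, we obtain
\[
\Phi\le\Psi(p)+\tfrac12k^2+C(p+k)\sqrt p .
\]
This proves (i). In case (ii), $\log n\le\sqrt p$ gives $k\le Cp$ and $k^2\le p^2+Cp^{3/2}\log n$, which proves (ii).\qed

\section{A lower bound for all plans}\label{sec:lower}

We construct one potential for each type of customer. Each potential gives a sharp inequality for its own type and an approximate inequality for both types. We then switch between the potentials as the day goes on, and show that every plan pays for the switches that it forces.

\subsection{Potentials on workload distributions}

Let $Y$ be a standard exponential variable. For a random variable $V\ge0$ with finite variance, put
\[
V\up(y)=\inf\{x\ge0:\ \PP(V>x)\le e^{-y}\},
\]
so that $V\up(Y)$ has the law of $V$. For a non-negative, non-decreasing function $Q$ of at most linear growth, define
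\[
U_Q(V)=\E\bigl[V\up(Y)\,Q(Y)\bigr].
\]
We write $U_\id$ when $Q(y)=y$. The Hardy--Littlewood rearrangement inequality gives, for any joint law of $V$ and $Z$,
\begin{equation}\label{eq:HL}
U_Q(V)\ge\E[VZ]\qquad\text{if $Z$ is stochastically at most $Q(Y)$}.
\end{equation}
Directly from the definition,
\begin{equation}\label{eq:drain}
U_Q\bigl((V-g)^+\bigr)\ge U_Q(V)-g\,\E Q(Y),\qquad g\ge0 .
\end{equation}

Let $G(v)$ be the expected number of steps that the chain $v\mapsto(v+\xi_a)^+$ needs to reach $0$ from $v$, with $G(0)=0$. The two weights are
\[
Q_a(y)=G\bigl(W_a\up(y)\bigr),\qquad Q_b(y)=W_b\up(y)/\theta_b ,
\]
and we write $U_j=U_{Q_j}$. In the stationary queue of type $j$, the weight $Q_j(y)$ is the expected number of customers who would be delayed by a little extra work, when the workload is $W_j\up(y)$. The following properties are proved in Appendix~\ref{app:ref}.

\begin{lemma}\label{lem:weights}
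For large $p$ and $j\in\{a,b\}$, we have $\E Q_j(Y)=p$ and $|Q_j(y)-py|\le C\sqrt p\,(1+y)$. For each $\delta\in(0,1)$, the function $Q_j(y)-(1-\delta)p(y-\delta)^+$ is non-decreasing once $p$ is large enough.
\end{lemma}

A \emph{batch of type $a$} is one scheduled customer, and has mass $m=1$. A \emph{batch of type $b$} and mass $m\le1$ is a Poisson number of customers with mean $m$. The work $X$ of a batch of type $j$ satisfies $\E X=m$ and $\Var X=m\sigma_j^2$. In the next two lemmas, $X$ is independent of $V$.

\begin{lemma}\label{lem:exact}
For large $p$, a batch of type $j$ satisfies
\[
m\,\E V+U_j(V+X)-U_j(V)\ge m\bigl(p+e_j(p)\bigr)-m^2\,\mathbf 1_{\{j=b\}}.
\]
\end{lemma}

\begin{proof}
Realise $V=V\up(Y)$ and $W=W_j\up(Y)$ with the same $Y$, independent of $X$.

For type $a$, put $d=1+\theta_a$ and $W'=(W+X-d)^+$, which has the law of $W$. Then $\E[G(W')\mid Y]\ge G(W)-1$, with equality when $W>0$. By~\eqref{eq:HL},
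\[
U_a(V+X)\ge\E[(V+X)G(W')]\ge U_a(V)-\E V+\E[XG(W')].
\]
Whenever $G(W')>0$, we have $X=W'+d-W$. Therefore
\[
\E[XG(W')]=\E[W'G(W')]+dp-\E\bigl[W(G(W)-1)\bigr]=dp+w_a=p+e_a(p).
\]

For type $b$, run the stationary M/G/1 queue from the workload $W$ for a time $(1+\theta_b)m$, and let $X$ be the work that arrives. The final workload $W'$ has the law of $W$, and $W'\ge W+X-(1+\theta_b)m$. By~\eqref{eq:HL},
\begin{align*}
U_b(V+X)&\ge\theta_b^{-1}\,\E\bigl[(V+X)\bigl(W+X-(1+\theta_b)m\bigr)\bigr]\\
&=U_b(V)-m\,\E V+m(w_b+\sigma_b^2)/\theta_b-m^2 .
\end{align*}
It remains to note that $w_b/\theta_b=p$ and $\sigma_b^2/\theta_b=e_b(p)$.
\end{proof}

For $\delta\in(0,1/4)$, we measure the spread of $V$ by
\[
D(V)=\E V-\E[V\up(Y)\mid Y\le\delta]=e^{-\delta}\bigl(\E[V\up(Y)\mid Y>\delta]-\E[V\up(Y)\mid Y\le\delta]\bigr).
\]
Let $C_\delta$ denote constants that may also depend on $\delta$. For every non-negative, non-decreasing, $1$-Lipschitz map $\varphi$, the two expressions show that
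\begin{equation}\label{eq:D}
0\le D(V)\le\E V,\qquad D(\varphi(V))\le D(V),\qquad|D(V)-D(V')|\le C_\delta\,\E|V-V'| .
\end{equation}
The last inequality uses $\E|V\up(Y)-(V')\up(Y)|\le\E|V-V'|$.

\begin{lemma}\label{lem:gain}
Fix $\delta\in(0,1/4)$. A batch of type $j$ satisfies
\begin{equation}\label{eq:gain0}
U_\id(V+X)-U_\id(V)\ge m+\frac{(1-\delta)\,m\sigma_j^2}{2(\E V+C_\delta)} .
\end{equation}
If $p$ is large enough, then for both $i=a$ and $i=b$,
\begin{equation}\label{eq:gain}
U_i(V+X)-U_i(V)\ge mp+\frac{(1-4\delta)\,p\,m\sigma_j^2}{2(D(V)+C_\delta)} .
\end{equation}
\end{lemma}

\begin{proof}
For $u>0$, put $\zeta=\log\E e^{u(X-m)}$. There is $u_\delta>0$, independent of $m$, such that $\zeta\le m\sigma_j^2u^2/(2(1-\delta))$ for $u\le u_\delta$. Let $V=V\up(Y)$ and $Z=Y+u(X-m)-\zeta$. Conditioning on $X$ gives
\[
\PP(Z>y)\le e^{-y}\,\E e^{u(X-m)-\zeta}=e^{-y}.
\]
So~\eqref{eq:HL} applies, and
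\[
U_\id(V+X)\ge\E[(V+X)Z]=U_\id(V)+m+um\sigma_j^2-(\E V+m)\zeta .
\]
Taking $C_\delta=\max\{1,1/u_\delta\}$ and $u=(1-\delta)/(\E V+C_\delta)$ proves~\eqref{eq:gain0}.

Next let $P(y)=(y-\delta)^+$, $v_0=V\up(\delta)$ and $\widehat V=V\up(\delta+Y)-v_0$. By lack of memory,
\[
U_P(V)=e^{-\delta}\bigl(v_0+U_\id(\widehat V)\bigr),\qquad U_P(V+X)\ge e^{-\delta}\bigl(v_0+U_\id(\widehat V+X)\bigr).
\]
For the inequality, apply~\eqref{eq:HL} with a variable $Z$ that is zero on $\{Y\le\delta\}$ and, given $Y>\delta$, is standard exponential and comonotone with $V+X$. Since $\E\widehat V\le e^\delta D(V)$, inequality~\eqref{eq:gain0} yields
\[
U_P(V+X)-U_P(V)\ge m\,\E P(Y)+\frac{e^{-2\delta}(1-\delta)\,m\sigma_j^2}{2(D(V)+C_\delta)} .
\]
By Lemma~\ref{lem:weights}, $Q_i=(1-\delta)pP+Q$ with $Q$ non-negative and non-decreasing. Taking $Z=Q(Y)$ in~\eqref{eq:HL} gives $U_Q(V+X)-U_Q(V)\ge m\,\E Q(Y)$. The potential is linear in its weight, so we may add the two bounds. Since $(1-\delta)^2e^{-2\delta}\ge1-4\delta$, this proves~\eqref{eq:gain}.
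\end{proof}

\subsection{Switching between the potentials}

Consider independent batches $X_1,\dots,X_N$ with masses $m_i$ and types $j(i)$, where batch $i$ is followed by a gap $g_i\ge0$. The workloads found by the batches, and the expected idle times, are
\[
V_1=0,\qquad V_{i+1}=(V_i+X_i-g_i)^+,\qquad \iota_i=\E(g_i-V_i-X_i)^+ .
\]
We define $\chi_p$ for this sequence as for a plan, with runs of consecutive batches in place of intervals. It does not depend on the gaps.

\begin{proposition}\label{prop:seq}
For $p\ge p_0$,
\begin{equation}\label{eq:seq}
\sum_{i=1}^N\bigl(m_i\,\E V_i+p\,\iota_i\bigr)\ge\sum_{i=1}^Nm_i\,e_{j(i)}(p)+(c\chi_p-C)p^{3/2}-\sum_{i:\,j(i)=b}m_i^2 .
\end{equation}
\end{proposition}

\begin{proof}
The left-hand side is continuous in the gaps and tends to infinity with their sum. The right-hand side does not involve them. We may therefore assume that the gaps minimise the left-hand side.

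\medskip\noindent
\emph{Step 1: With optimal gaps, the two potentials are close.}
Increasing $g_i$ by $\varepsilon$ lowers each later $V_l$ by $\min\{\varepsilon,V_{i+1},\dots,V_l\}$. It raises the total idle time by at most $\varepsilon$. Letting $\varepsilon\downarrow0$, optimality gives $\sum_{l=i+1}^Nm_l\,\PP(V_{i+1}>0,\dots,V_l>0)\le p$. In particular,
\begin{equation}\label{eq:foc}
(m_{i+1}+\dots+m_{l-1})\,\PP(V_{i+1}>0,\dots,V_l>0)\le p,\qquad 1\le i<l\le N+1 .
\end{equation}

Fix $l$. Let $i^*$ be the last index up to $l$ with $V_{i^*}=0$, and put $Z_i=\sum_{u=i}^{l-1}(X_u-m_u)$. We have $V_l\ge\sum_{u=i}^{l-1}(X_u-g_u)$ for every $i\le l$, with equality at $i^*$. Taking expectations for fixed $i$ gives $\E V_l\ge\sum_{u=i}^{l-1}(m_u-g_u)$. Hence $V_l-\E V_l\le Z_{i^*}$.

For $x\ge1$, put $H=px^{4/3}$. Let $i\ge1$ be the largest index with $m_{i+1}+\dots+m_{l-1}\ge H$, and put $i=0$ if there is none. In either case this sum is at most $H+1$, so $\E Z_{i+1}^4\le CH^2$. Also $\PP(i^*\le i)\le p/H$ by~\eqref{eq:foc}. Doob's maximal inequality now gives
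\[
\PP\bigl(V_l-\E V_l>x\sqrt p\bigr)\le\frac pH+\frac{CH^2}{x^4p^2}\le Cx^{-4/3}.
\]
Thus $V_l\up(y)-\E V_l\le C\sqrt p\,e^{3y/4}$. The negative part of $V_l\up(Y)-\E V_l$ has the same mean as the positive part. It is non-increasing in $Y$, so its covariance with $1+Y$ is non-positive. Consequently,
\[
\E\bigl[\,|V_l\up(Y)-\E V_l|\,(1+Y)\bigr]\le C\sqrt p .
\]
Put $\widetilde U_j(V)=U_j(V)-p\,\E V=\E[(V\up(Y)-\E V)Q_j(Y)]$. By Lemma~\ref{lem:weights},
\begin{equation}\label{eq:close}
|\widetilde U_j(V_l)|\le Cp^{3/2},\qquad|\widetilde U_a(V_l)-\widetilde U_b(V_l)|\le Cp,\qquad 1\le l\le N+1 .
\end{equation}

\medskip\noindent
\emph{Step 2: Choosing a potential for each batch.}
Put $\beta=(\sigma_b-\sigma_a)/3$. Since $z+\sigma_j^2/z-2\sigma_j=(z-\sigma_j)^2/z$, we can fix $\delta$ so small that, for both types $j$,
\begin{equation}\label{eq:amgm}
z+\frac{(1-4\delta)\sigma_j^2}{z+\delta}-2\sigma_j\ge c\qquad\text{whenever }z\ge0\text{ and }|z-\sigma_j|\ge\beta .
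\end{equation}
This $\delta$ depends only on the law of $S$. Take $p_0$ so large that~\eqref{eq:gain} holds and $C_\delta\le\delta\sqrt{p/2}$.

Let $z_i=D(V_i)/\sqrt{p/2}$, which is a deterministic number. Give batch $i$ the label $\ell(i)=a$ if $z_i\le\sigma_a+\beta$, and the label $\ell(i)=b$ if $z_i\ge\sigma_b-\beta$. Otherwise call the batch \emph{intermediate}, and give it the label of its predecessor. Note that $z_1=0$. The excess of batch $i$ is
\[
x_i=m_i\,\E V_i+U_{\ell(i)}(V_i+X_i)-U_{\ell(i)}(V_i)-m_i\bigl(p+e_{j(i)}(p)\bigr).
\]
Call a batch \emph{costly} if it is intermediate or if its label differs from its type. A costly batch has $|z_i-\sigma_{j(i)}|\ge\beta$. Combining $\E V_i\ge D(V_i)$ with~\eqref{eq:gain}, \eqref{eq:ebound} and~\eqref{eq:amgm} gives $x_i\ge c\,m_i\sqrt p$ for such a batch. Every other batch is covered by Lemma~\ref{lem:exact}. If $\mu$ is the total mass of the costly batches, then
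\begin{equation}\label{eq:excess}
\sum_ix_i\ge c\sqrt p\,\mu-\sum_{i:\,j(i)=b}m_i^2 .
\end{equation}

\medskip\noindent
\emph{Step 3: A switch from $a$ to $b$ needs a mass of order $p$.}
Suppose that $\ell(l-1)=a$ and $\ell(l)=b$. Let $i<l$ be the last index with $z_i\le\sigma_a+\beta$. The batches strictly between $i$ and $l$ are intermediate, and $z_l-z_i\ge\beta$.

Run the recursion from $i$ to $l$ with each $X_u$ replaced by $m_u$. The result is $\varphi(V_i)$ for a non-decreasing $1$-Lipschitz map $\varphi$. It differs from $V_l$ by at most twice the largest absolute partial sum of the variables $X_u-m_u$, $i\le u<l$. By~\eqref{eq:D} and Doob's inequality,
\[
\beta\sqrt{p/2}\le D(V_l)-D(V_i)\le C\sqrt{m_i+\dots+m_{l-1}} .
\]
For large $p$, the intermediate batches between $i$ and $l$ therefore have mass at least $cp$. Different switches give disjoint sets of such batches.

Let $J$ be the number of runs of equal labels, and let $R$ be the mass of the batches whose label differs from their type. The first label is $a$, so at least half of the $J-1$ switches go from $a$ to $b$. Hence
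\begin{equation}\label{eq:mu}
\mu\ge\max\{R,\ cp(J-1)\}.
\end{equation}

\medskip\noindent
\emph{Step 4: Summation.}
From~\eqref{eq:drain} and $\E V_{i+1}=\E V_i+m_i-g_i+\iota_i$, we obtain
\[
m_i\,\E V_i+p\,\iota_i-m_i\,e_{j(i)}(p)\ge x_i+\widetilde U_{\ell(i)}(V_i)-\widetilde U_{\ell(i)}(V_{i+1}).
\]
The last two terms telescope within each run. By~\eqref{eq:close}, their sum over $i$ is at least $-Cp^{3/2}-Cp(J-1)$. By~\eqref{eq:mu}, the first term on the right of~\eqref{eq:excess} is at least $cp^{3/2}(J-1+R/p)$. For large $p_0$, half of this absorbs $Cp(J-1)$. Since $J+R/p\ge\chi_p$, inequality~\eqref{eq:seq} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $h\in(0,1)$. Cut $\Lambda$ at the appointment times, and further into finitely many consecutive pieces whose mass and duration are at most $h$. Move the customers of each piece to its left end, keeping their order. Each FCFS wait changes by at most $h$, so $\W$ changes by at most $nh$. The new plan is a sequence of batches, and its expected total wait is at least $\sum_im_i\,\E V_i$. Let $v$ be its expected workload at time $T$.

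Set aside the last batches, of total mass $y\in[p,p+1]$. Each of them has $\E V_i\ge v-\sum_{u\ge i}m_u$. Their contribution to the wait is thus at least
\[
yv-\tfrac12y^2-\tfrac12y\ge pv-\tfrac12p^2-Cp .
\]
Apply Proposition~\ref{prop:seq} to the remaining batches. Their total idle time is at most $T-n+v$, by~\eqref{eq:balance}. Setting the last batches aside lowers $\sum_im_ie_{j(i)}(p)$ by at most $Cp^{3/2}$, by~\eqref{eq:ebound}. The mixing index of the original plan exceeds that of the remaining batches by at most $y/p\le2$, since the last run can be extended to time $T$. When the two contributions are added, the terms $pv$ cancel. This gives the asserted inequality with an extra error of at most $(n+\lambda)h$. Now let $h\downarrow0$.
\end{proof}

\section{Comparison of scheduling policies}\label{sec:compare}

Following~\cite{KKW}, the \emph{evenly spaced} schedule is $t_i=(i-1)T/(M-1)$, and walk-in customers are \emph{naive} if $\Lambda$ is uniform on $[0,T]$.

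\medskip
{\bf Fixed load below one.} Define $\rho_0<1$ by $1/\rho_0-1=\min_j\theta_j(p_0)$. It depends only on the law of $S$.

\begin{corollary}\label{cor:fixed}
Let $T\to\infty$ with $M/T\to\rho_a>0$ and $\lambda/T\to\rho_b>0$, where $\rho_0<\rho_a+\rho_b<1$. Let $p$ be as in Theorem~\ref{thm:main}(i).
\begin{itemize}
\item[(a)] For large $T$, every equilibrium under $\mathcal B(p,0)$ costs at most $\Phi^{\rm opt}+C(1-\rho)^{-4}$, where $C$ may depend on $\kappa$.
\item[(b)] For plans of cost $\Phi^{\rm opt}+O(1)$, the day can be cut into $O(1)$ labelled intervals so that the expected number of customers in an interval of the other type is $O(1)$.
\item[(c)] There is $\varepsilon>0$ such that, for large $T$, every plan with evenly spaced appointments or with naive walk-in customers costs at least $\Phi^{\rm eq}+\varepsilon T$.
\end{itemize}
\end{corollary}

\begin{proof}
The equation for $p$ and the inequality $\rho>\rho_0$ give $p\ge p_0$. Lemma~\ref{lem:ref} gives $p\le C(1-\rho)^{-2}$, so $\lambda\ge3p$ for large $T$. Part (a) is now Theorem~\ref{thm:main}(i). Together with Theorem~\ref{thm:lower}, that result also shows that $\chi_p=O(1+\Phi-\Phi^{\rm opt})$ for every plan. This proves (b).

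For (c), suppose that such a plan costs less than $\Phi^{\rm eq}+\varepsilon T$. It then has a labelled partition with $J+R=O(\varepsilon T)$. If the appointments are evenly spaced, the $b$-intervals have total length $O(J+R)$ and receive at least $\lambda-R$ customers on average. If the walk-in customers are naive, the $a$-intervals have total length $O(R)$ and receive at least $M-R$ customers.

An interval of length $x$ that receives $y$ customers on average contributes at least $\frac12((y-x-1)^+)^2$ to the FCFS wait. For small $\varepsilon$, the Cauchy--Schwarz inequality therefore shows in both cases that $\W$ is at least of order $T^2/J$, and hence at least of order $T/\varepsilon$. Since $\Phi^{\rm eq}=O(T)$, this is a contradiction when $\varepsilon$ is small enough.
\end{proof}

{\bf Full load and overload.} Suppose instead that $\rho_a+\rho_b\ge1$ and $0<\rho_b<1$. Then a block schedule has cost $(1+o(1))\Phi^{\rm opt}$ in every equilibrium. To see this, note first that $p\to\infty$ in either part of Theorem~\ref{thm:main}. If $T-n\ge T^{3/4}$, use part (i). There $p=O(\sqrt T)$, and the error $p^2$ is negligible compared with the main term, which is of order $T\sqrt p$. Otherwise use part (ii). There $p$ is at least of order $\sqrt T$, and $M-k=(1-\rho_b+o(1))T$, so the hypotheses hold. The relative error is of order
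\[
\frac{p^{3/2}\log n}{n\sqrt p+p^2}=O\bigl(n^{-1/3}\log n\bigr).
\]
For example, if $n=T$ exactly, then Lemma~\ref{lem:ref} gives
\[
\Phi^{\rm eq}\sim\Phi^{\rm opt}\sim\frac32\left(\frac{(M\sigma_a+\lambda\sigma_b)^2}{2}\right)^{2/3}.
\]

{\bf The loss from even spacing.} The experiments in~\cite{KKW} suggest that even spacing is fairly robust. For long sessions in heavy traffic, its loss can be found exactly.

\begin{theorem}\label{thm:even}
Let $\rho\uparrow1$ and $T(1-\rho)^3\to\infty$, with $\lambda/n\to\phi\in(0,1)$. Then
\[
\Phi^{\rm eq}\sim\frac{(M\sigma_a+\lambda\sigma_b)^2}{2(T-n)},
\]
and the cost $\Phi^{\rm even}$ of any equilibrium under the evenly spaced schedule satisfies
\[
\frac{\Phi^{\rm even}}{\Phi^{\rm eq}}\longrightarrow\frac{(1-\phi)\sigma_a^2+\phi\,\sigma_b^2}{\bigl((1-\phi)\sigma_a+\phi\,\sigma_b\bigr)^2}.
\]
\end{theorem}

\begin{proof}
Put $\Delta=T-n$. In Theorem~\ref{thm:main}(i), Lemma~\ref{lem:ref} gives
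\[
\Delta\sim\frac{M\sigma_a+\lambda\sigma_b}{\sqrt{2p}},\qquad\Psi(p)\sim(M\sigma_a+\lambda\sigma_b)\sqrt{p/2}.
\]
The hypotheses give $p\to\infty$ and $p^{3/2}=o(T)$, so the error terms are negligible. This proves the first claim. Put $s^2=M\sigma_a^2+\lambda\sigma_b^2$ and $L=s^2/(2\Delta)$. Then $L\to\infty$, $L=o(\sqrt n)$ and $\sqrt n=o(\Delta)$. It remains to show that $\Phi^{\rm even}\sim nL$.

\medskip\noindent
\emph{Step 1: An upper bound on $E_w$.}
Write $\nu=(M-1)/T\to1-\phi$, $v(t)=\E V(t)$ and $v^*=(1-\nu)E_w$. A walk-in customer arriving at $t>0$ is overtaken by at least $\nu\min\{\omega(t),T-t\}-1$ and at most $\nu\omega(t)+1$ scheduled customers. By Wald's identity, $E_w(t)$ equals $v(t)$ plus the expected number who overtake her. Thus
\begin{equation}\label{eq:wald}
v(t)-1-\E\bigl(\omega(t)-(T-t)\bigr)^+\le(1-\nu)E_w(t)\le v(t)+1 .
\end{equation}
In particular, $v(t)\ge v^*-1$ for all $t>0$.

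An appointment adds $\sigma_a^2$ to $\Var V(t)$, and walk-in customers add $\sigma_b^2\,d\Lambda$. Service lowers $\E V(t)^2$ at rate $2v(t)$, and it lowers $v(t)^2$ at rate $2v(t)\PP(V(t)>0)$. Hence $\Var V(t)\le s^2$ for all $t$, and
\[
0\le\Var V(T)=s^2-2\int_0^Tv(t)\,\PP(V(t)=0)\,dt .
\]
Since $I\ge\Delta$, we obtain $v^*\le L+1$. Lemma~\ref{lem:eq}(b) and $\E V^0(t)=O(1)$ then give $v(t)=O(L)$ for all $t$, so $I=\Delta+O(L)$. By conservation of work, the expected number of arrivals in any interval differs from its length by at most $\Delta+O(L)$.

\medskip\noindent
\emph{Step 2: The workload away from the ends.}
Fix a small $\varepsilon>0$ and a constant $\nu'\in(1-\phi,1)$. The variable $\sup_u(A(t,t+u]-\nu'u)$ has a bounded second moment. By~\eqref{eq:omega}, it follows that $\E\omega(t)^2=O(1+\E V(t)^2)=O(n)$. For $t\le(1-\varepsilon)T$, the expectation in~\eqref{eq:wald} is at most $\E\omega(t)^2/(\varepsilon T)=O_\varepsilon(1)$. Therefore
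\begin{equation}\label{eq:flat}
v(t)\le v^*+O_\varepsilon(1)
\end{equation}
for $\Lambda$-almost every $t\in(0,(1-\varepsilon)T]$. The last sentence of Step~1 shows that $\Lambda(0,\varepsilon T]>0$ for large $T$. So Lemma~\ref{lem:eq}(b) extends~\eqref{eq:flat} to all $t\in[\varepsilon T,(1-\varepsilon)T]$. Only $O(\varepsilon T)$ customers arrive outside this interval, on average. Computing $\W$ under FCFS gives
\[
\W\le(1+O(\varepsilon)+o(1))\,nL .
\]

\medskip\noindent
\emph{Step 3: A lower bound on $E_w$.}
Keep only the arrivals in $(\varepsilon T,(1-\varepsilon)T]$, and turn them into batches as in the proof of Theorem~\ref{thm:lower}. By~\eqref{eq:flat}, each batch finds a mean workload of at most $v^*+O_\varepsilon(1)$. Sum~\eqref{eq:gain0}, with $\delta=\varepsilon$, and~\eqref{eq:drain} over these batches. The final workload $V'$ then satisfies
\[
U_\id(V')+\Delta+O(L)\ge\frac{(1-O(\varepsilon))\,s^2}{2(v^*+O_\varepsilon(1))} .
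\]
By the Cauchy--Schwarz inequality, $U_\id(V')\le\E V'+\sqrt{\Var V'}=O(\sqrt n)=o(\Delta)$. Hence $v^*\ge(1-O(\varepsilon)-o(1))L$. Finally, $\W\ge\lambda E_w\sim nv^*$ and $\kappa I=o(nL)$. Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

The limit is largest at $\phi=\sigma_a/(\sigma_a+\sigma_b)$, where it equals $(\sigma_a+\sigma_b)^2/(4\sigma_a\sigma_b)$. For exponential service this is $(4+3\sqrt2)/8\approx1.030$. For Erlang service with $4$ and $16$ phases it is about $1.17$ and $1.59$, and it tends to infinity with the number of phases. In this regime, even spacing is therefore robust for exponential service, but it can be far from optimal when service times are more predictable.

\section{Conclusion}\label{sec:conc}

In long sessions at high load, and under Assumption~\ref{ass}, a provider should give appointments and walk-in customers separate hours. The length of each period is found from one monotone equation. No toll or admission rule is needed, since priority alone keeps walk-in customers out of all but the end of the appointment block. At each fixed load in $(\rho_0,1)$, the resulting equilibrium is within a constant of the best centrally chosen plan, and no schedule achieves this without separating the two types.

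The proofs do not give a usable value of $\rho_0$, and they say nothing about sessions as short as those computed in~\cite{KKW}. Two regimes remain open: light loads, at which the block need not deter walk-in customers, and loads at which walk-in customers alone exhaust the capacity.

\appendix

\section{Existence of an equilibrium}\label{app:exist}

A customer who moves ahead of other walk-in customers starts service earlier by at least their total work. So if $\Lambda$ has an atom of mass $x$ at $t>0$, then arriving a time $h$ earlier changes the expected wait by at most $h-x/2$. Taking $h$ small proves Lemma~\ref{lem:eq}(a).

For existence, restrict arrivals to a grid of mesh $h$ that contains $0$ and $T$. The expected waits are continuous in the masses placed on the grid points, so Kakutani's theorem gives an equilibrium of the restricted game. By the previous paragraph, each positive grid point carries mass at most $2h$. Along a subsequence with $h\downarrow0$, the masses at $0$ converge, the rest of the measure converges weakly to a measure with density at most $2$, and the equilibrium waits converge to a number $E_w$. Let $\Lambda$ be the limit measure.

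Couple the arrival times through their quantile functions, so that they converge almost surely. Let $t>0$ be a time without an appointment. Since $S$ has a density, almost surely no service ends exactly at an appointment time. Hence the waits at grid points converging to $t$ converge almost surely to $\omega(t)$. They are dominated by the total work, so their means converge too. The expected wait at $0$ depends continuously on the mass at $0$, and on no other part of the measure.

It follows that $E_w(t)\ge E_w$ at all these times, with equality $\Lambda$-almost everywhere. At an appointment time $t>0$, we have $E_w(t)\ge E_w(t-\varepsilon)-\varepsilon$, and so $E_w(t)\ge E_w$ there as well.

\section{Proofs of Lemmas~\ref{lem:ref} and~\ref{lem:weights}}\label{app:ref}

We drop the index $j$ where possible, and let $\Sigma_i$ be the random walk with steps $\xi$. Recall that $\theta\to0$ as $p\to\infty$.

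\paragraph{Tails.}
The expansion $\log\E e^{\alpha\xi}=-\theta\alpha+\frac12(\sigma_j^2+O(\theta))\alpha^2+O(\alpha^3)$ gives a root $\alpha\sim2\theta/\sigma_j^2$. The martingale argument of Kingman~\cite{Kingman} and Ross~\cite{Ross} gives
\[
\PP(W>x)=e^{-\alpha x}\big/\,\E[e^{\alpha\Omega}\mid W>x],
\]
where $\Omega$ is the overshoot of the walk over $x$. Its conditional law is a mixture of the laws of $S-u$ given $S>u$, with $u\ge0$. A variable $B$ with one of these laws satisfies $\E(B-x)^+\le r\,\PP(B>x)$ for $x\ge0$. Therefore
\[
\E e^{\alpha B}-1=\alpha\,\E B+\alpha^2\int_0^\infty e^{\alpha x}\,\E(B-x)^+dx\le\alpha r+\alpha r\,(\E e^{\alpha B}-1).
\]
So $1\le\E e^{\alpha B}\le1/(1-r\alpha)$, which proves the tail bounds. These imply that $\alpha W\up(y)=y+O(\alpha)$, uniformly in $y$.

\paragraph{Means and sizes of the weights.}
We have $\E Q_b(Y)=w_b/\theta_b=p$. For type $a$, the mean $\E G(W_a)$ is the sum over $i\ge1$ of the probability that $i$ consecutive stationary waits are positive. By time reversal, this is the expected index at which the walk attains its maximum. By Sparre Andersen's theorem~\cite[Section~XII.8]{Feller}, that index has the same law as the number of positive partial sums. Its mean is $p$, by~\eqref{eq:theta}.

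Wald's identity gives $\theta_aG(v)=v+\psi(v)$, where $\psi(v)\in[0,1+\theta_a]$ is the mean undershoot below $0$. For both types, it follows that $\theta\alpha Q(y)=y+O(\alpha)$, uniformly in $y$. Taking means gives $\theta\alpha p=1+O(\alpha)$. This yields the asymptotics in Lemma~\ref{lem:ref} and the bound $|Q(y)-py|\le C\sqrt p\,(1+y)$.

\paragraph{Slopes of the weights.}
Let $\varepsilon_K$ be the total variation of the $K$-fold convolution $f^{*K}$. Since $df$ has total mass zero,
\[
\varepsilon_{K+1}\le\int\bigl\|f^{*K}(\cdot-u)-f^{*K}\bigr\|_1\,|df|(u).
\]
Normalised sums of i.i.d.\ variables with a density and finite variance converge to the normal law in total variation~\cite{Prokhorov}. So the integrand tends to $0$ for each $u$, and $\varepsilon_K\to0$ by dominated convergence.

Fix $K$, and let $f_i$ be the density of $\Sigma_i$. It is a mixture of left translates of $f^{*i}$. Assumption~\ref{ass} therefore gives
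\[
f_i(x)\le C_Ke^{-\eta x/2}\quad(i\le K),\qquad\int e^{\alpha u}\,|df_K|(u)\le\varepsilon_K+o(1).
\]
The variable $W$ has the law of $\max\{0,\Sigma_1,\dots,\Sigma_{K-1},\Sigma_K+W'\}$, where $W'$ is an independent copy of $W$. Hence it has a density on $(0,\infty)$, which is at most
\[
\sum_{i<K}f_i(x)+\int\PP(W'\le x-u)\,df_K(u).
\]
The integral is the density of $\Sigma_K+W'$. If $W'$ were exponential with rate $\alpha$, it would be at most $\alpha e^{-\alpha x}\,\E e^{\alpha\Sigma_K}=\alpha e^{-\alpha x}$. By the tail bounds, its actual value differs from that in the exponential case by at most $r\alpha e^{-\alpha x}(\varepsilon_K+o(1))$. The sum over $i<K$ is $o(\alpha e^{-\alpha x})$, uniformly for $x\ge\delta/(2\alpha)$.

On this range, the hazard rate of $W$ is therefore at most $\alpha(1+r\varepsilon_K+o(1))$. Since $W\up(\delta)\ge\delta/(2\alpha)$ for large $p$, we obtain
\begin{equation}\label{eq:slope}
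W\up(y')-W\up(y)\ge\frac{y'-y}{\alpha(1+r\varepsilon_K+o(1))},\qquad y'>y\ge\delta .
\end{equation}

For type $a$ we also need the slope of $G$. From a point $v>K(1+\theta_a)$, the chain cannot reach $0$ within $K$ steps. Hence $\psi(v)=\E\psi(v+\Sigma_K)$. For such $v$ and any $v'>v$, this gives $|\psi(v')-\psi(v)|\le(1+\theta_a)\varepsilon_K(v'-v)$, and so
\[
\theta_a\bigl(G(v')-G(v)\bigr)\ge(1-2\varepsilon_K)(v'-v).
\]
For large $p$, this applies to every $v\ge W_a\up(\delta)$. Combining it with~\eqref{eq:slope} and $\theta\alpha p\to1$, we find for both types that
\[
Q(y')-Q(y)\ge\bigl(1-C\varepsilon_K-o(1)\bigr)\,p\,(y'-y),\qquad y'>y\ge\delta .
\]
Choose first $K$ and then $p$ so large that the factor in brackets is at least $1-\delta$. Since $Q$ is non-decreasing on $[0,\delta]$, this proves the last statement of Lemma~\ref{lem:weights}.

\end{document}
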